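# Limits to adaptation-induced synchronization in networks of spiking neurons with weak Cauchy noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an infinite ensemble of tonically firing quadratic integrate-and-fire (QIF) neurons with quadratic spike-frequency adaptation (QSFA), whose inputs contain independent Cauchy white noise. All results concern the limit of weak noise, coupling and heterogeneity. Without noise, QSFA can make the coupling needed for synchronization arbitrarily small. We prove that with noise it cannot. We derive the limiting mean-field equations and their exact synchronization threshold. Let $J_0$ be the threshold of identical, non-adapting neurons with the same noise, the same firing rate and the best synaptic delay. For every adaptation strength and time constant, the threshold is at least $J_0/\sqrt8$. In the limit of slow QSFA, its minimum is $0.526\,J_0$ and occurs at a finite adaptation strength. Over all slow adaptation rules driven by the neuron's input, linear or not, the infimum of the coupling at which asynchrony loses stability is exactly $J_0/2$.

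## I. Introduction

Large populations of QIF neurons can be described exactly by a few firing rate equations (FREs) [1], in close analogy with the Ott–Antonsen theory of phase oscillators [2]. The reduction applies both to Lorentzian heterogeneity of width $\Delta$ and to independent Cauchy white noise of width $\Gamma$ [3–6]. The FREs contain only the sum $\Delta+\Gamma$, so the two forms of disorder oppose synchronization in the same way.

Adaptation was initially included in this theory through a variable common to all neurons [7,8]. Pietras, Clusella and Montbrió [9] then obtained exact FREs with neuron-specific adaptation. In their QSFA model, the adaptation variable is driven by the neuron's input rather than by its spikes. Adaptation of strength $\beta$ divides $\Delta$ by $1+\beta$, which strongly favors synchronization. They left the extension to noisy inputs open. The equivalence above suggests that $\Gamma$ might be divided by $1+\beta$ as well.

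However, input noise reaches an adapting neuron twice: first directly, and later, with the opposite sign, through the adaptation current. The reductions of Refs. [3–6] do not cover this situation. Related work treats the weak-coupling limit of noise-free QIF networks [10], oscillators with impulsive or general noise [11,12], and QIF populations with correlated noise [13]. To our knowledge, none of it bounds the effect that adaptation can have on the synchronization threshold.

In this work, we solve the problem for weak noise, coupling and heterogeneity. A noise kick shifts the phase of a neuron by an amount that depends on the phase at which it arrives. Slow adaptation that sees only the input can remove the average shift, but not its spread. This leads to the following bounds on the coupling $J$, relative to the non-adapting threshold $J_0$ at the same firing rate.

| Adaptation | Asynchrony is stable for $\lvert J\rvert/J_0$ below | Optimal? |
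|---|---|---|
| Any QSFA, together with any slow input-driven current | $1/\sqrt8\approx0.354$ | not known |
| Any slow input-driven current, in place of QSFA | $1/2$ | yes |
| QSFA alone, in the limit of slow adaptation | $\kappa_*\approx0.526$ | yes, at $\beta\approx5.2$ |

Section II introduces the model and computes the effect of a single kick. Section III gives the mean-field equations and shows that noise and slow QSFA together invalidate the Lorentzian ansatz. Section IV contains the threshold, the lower bounds, and an adaptation rule that approaches $J_0/2$. Section V discusses the results. The appendices contain the longer proofs.

## II. Populations of noisy QIF neurons with input-driven adaptation

We consider the model of Ref. [9] with unit membrane time constant. We add noise, a synaptic delay $d\ge0$, and an optional second adaptation current $c_j$:

$$\dot V_j=V_j^2+I_j-a_j-\epsilon c_j(\epsilon t),\qquad \tau_a\dot a_j=-a_j+\beta(I_j-a_j),\tag{1}$$

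$$I_j=\bar\eta+\epsilon\eta_j+\epsilon JR(t-d)+\frac{d}{dt}L_j(\epsilon t).\tag{2}$$

A neuron spikes when $V_j$ reaches $+\infty$, and is reset to $-\infty$. We take $\bar\eta>0$, $\beta\ge0$ and $\tau_a>0$, and let $\epsilon\to0$ with all other parameters fixed. The slow time is $s=\epsilon t$.

The $\eta_j$ are Lorentzian with center zero and half-width $\Delta\ge0$. The $L_j$ are Cauchy processes, $\mathbb E\,e^{ikL(s)}=e^{-\Gamma|k|s}$ with $\Gamma>0$. Thus $L$ consists of kicks $\xi_k$ at slow times $s_k$, which form a Poisson process of intensity $\Gamma\,ds\,d\Pi$, where $d\Pi=d\xi/(\pi\xi^2)$. Sums and integrals over $\xi$ are taken as principal values at $\xi=0$.

### A. Adaptation model

We call $c_j$ a *slow input-driven current* if it is a causal functional of $\eta_j$ and $L_j$ that is the same for all $j$ and does not depend on $\epsilon$. We require its paths to be right-continuous with left limits, and $\mathbb E\sup_{s\le S}|c(s)|^{1/2}<\infty$ for every $S$. Such a current may be nonlinear, have unlimited memory, and shift the phase by any amount. It has no access to the neuron's voltage or spikes, and it does not resolve individual firing periods.

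Define

$$p=\frac1{1+\beta},\quad b=1-p,\quad \tau=p\tau_a,\quad \nu_0=\frac{\sqrt{p\bar\eta}}{\pi},\quad \omega=2\pi\nu_0,\quad G=1-\frac{b}{1+i\omega\tau}.\tag{3}$$

Here $\nu_0$ is the adapted firing rate, and $G$ is the gain of QSFA at the firing frequency. We rescale time and voltage so that $p\bar\eta=1$, and hence $\nu_0=1/\pi$ and $\omega=2$. Thresholds written in terms of $\nu_0$ and $\omega$ also hold in the original units.

We work in the thermodynamic limit and drop the index $j$. The rate $R$ is a locally integrable function, zero for $t<0$, whose integral over an interval is the expected number of spikes in it. Initially $a=b(\bar\eta+\epsilon\eta)$, and the phase $\theta=2\arctan V$ has a fixed bounded density. The variables $\theta(0)$, $\eta$ and $L$ are independent.

Let $k(t)=(b/\tau)e^{-t/\tau}$ for $t\ge0$. Writing $a=a(0)+\epsilon J(k*R)(t-d)+x$ gives

$$dV=\big[V^2+1-x+\epsilon\Omega(\epsilon t)+\epsilon u(t)\big]dt+dL(\epsilon t),\qquad \tau\,dx=-x\,dt+b\,dL(\epsilon t),\tag{4}$$

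where $\Omega=p(\eta+J/\pi)-c$ and $u(t)=J(R-k*R)(t-d)-pJ/\pi$.

### B. Effect of QSFA on a noise kick

The unperturbed system $\dot V=V^2+1-x$, $\tau\dot x=-x$ has an explicit asymptotic phase. Let

$$Q(X)=\sum_{n\ge0}\frac{X^n}{n!\,(1+2i\tau)_n},\qquad\text{so that}\qquad XQ''+(1+2i\tau)Q'=Q,\tag{5}$$

where $(\cdot)_n$ is the rising factorial. Put $P=Q-iXQ'/\tau$, and evaluate both functions at $X=\tau^2x$. Along trajectories,

$$\dot Q=i(Q-P),\qquad \dot P=i[P-(1-x)Q].$$

It follows that $\operatorname{Re}(P\bar Q)=1$, and that $W=P+iVQ$ obeys $\dot W=(V+i)W$. Hence $U=W/\bar W$ is a smooth function of $(\theta,x)$ with $\dot U=2iU$, and $U=e^{i\theta}$ at $x=0$.

A kick sends $(V,0)$ to $(V+\xi,\,b\xi/\tau)$. Substitution shows that it acts on $U$ by a Möbius map,

$$U\mapsto\frac{AU+B}{\bar BU+\bar A},\qquad B=\frac{i\xi}{2}(Q-bQ'),\quad A=Q+B,\quad X=b\tau\xi,\tag{6}$$

with $|A|^2-|B|^2=1$. Let $m_n(\xi)$ be the mean of $e^{in\Theta}$, where $\Theta$ is the resulting phase shift and the arrival phase is uniform. This is the coefficient of $U^n$ in the $n$th power of the map (6). In particular,

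$$m_1=\bar A^{-2},\qquad |m_1|=\frac1{1+|B|^2},\qquad m_2=(1-2|B|^2)\bar A^{-4}.\tag{7}$$

The relevant dephasing rates are

$$\lambda_n=\int(1-m_n)\,d\Pi,\qquad \mu_n=\int(1-|m_n|)\,d\Pi,\qquad \tilde\mu=\frac12\int(1-|m_1|^2)\,d\Pi.\tag{8}$$

They are finite because $m_n$ is smooth and $|m_n|\le m_n(0)=1$. We write $\kappa=\operatorname{Re}\lambda_1$ and $\mu=\mu_1$. Note that $\kappa\ge\mu\ge\tilde\mu$ and $\operatorname{Re}\lambda_2\ge\mu_2>0$.

**Lemma.** *(i) For all $\beta$ and $\tau_a$,*

$$\mu\ge\frac{|G|}{\sqrt8},\qquad \tilde\mu\ge\frac34\,\frac{|G|}{\sqrt8}.\tag{9}$$

*(ii) As $\tau\to\infty$, uniformly in $\beta$, we have $G\to1$, $\mu\to1/2$, $\tilde\mu\to3/8$, and*

$$\lambda_1\to\kappa_\infty(b)=b-1+2(1+b)e^{-2b}.\tag{10}$$

*For $\beta=0$, these limiting values are exact.*

*Proof.* (i) We show that $g(X)=|Q-bQ'|^2$ has nonnegative Taylor coefficients. For real $X$, write

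$$|Q|^2=\sum q_nX^n,\qquad |Q'|^2=\sum r_nX^n,\qquad Q'\bar Q=\sum v_nX^n.$$

Differentiating these products and using Eq. (5) gives, with $r_{-1}=0$,

$$(n+2)r_n=(n+1)q_{n+1}=2\operatorname{Re}v_n,\qquad (n+1+2i\tau)v_n=q_n+r_{n-1}.$$

Therefore

$$2\operatorname{Re}v_n=\frac{2(2n+1)}{(n+1)^2+4\tau^2}\,q_n,$$

and all $q_n$ are positive. Since $0\le b\le1$, the $n$th coefficient of $g$ is

$$q_n-2b\Big(1-\frac b{n+2}\Big)\operatorname{Re}v_n\ \ge\ q_n\Big[1-\frac{2(2n+1)}{(n+1)(n+2)}\Big]=\frac{n(n-1)\,q_n}{(n+1)(n+2)}\ge0.$$

Thus $g(X)+g(-X)\ge2g(0)=2|G|^2$, that is,

$$|B(\xi)|^2+|B(-\xi)|^2\ge\xi^2|G|^2/2.$$

The functions $\Psi_l(y)=1-(1+y)^{-l}$ are increasing and subadditive on $y\ge0$. Pairing $\xi$ with $-\xi$ yields

$$\int\Psi_l(|B|^2)\,d\Pi\ge\int_0^\infty\Psi_l(\xi^2|G|^2/2)\,d\Pi.$$

The right side equals $|G|/\sqrt8$ for $l=1$ and $\tfrac32|G|/\sqrt8$ for $l=2$. This proves Eq. (9).

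(ii) The series (5) gives $Q(b\tau\xi)\to e^{-ib\xi/2}$, uniformly for $b\in[0,1]$ and bounded complex $\xi$. The $\xi$-derivatives converge too, so $bQ'\to0$ and

$$A\to e^{-ib\xi/2}(1+i\xi/2),\qquad |B|^2\to\xi^2/4,\qquad m_1\to\frac{e^{-ib\xi}}{(1-i\xi/2)^2}.$$

The even parts of the integrands in Eq. (8) are uniformly $O(\min(1,\xi^2))$, so the integrals converge. This gives the limits of $\mu$ and $\tilde\mu$.

The limit of $m_1$ equals $\mathbb E\,e^{i\xi(y-b)}$, where $y>0$ has density $4ye^{-2y}$. Since $\int(1-\cos k\xi)\,d\Pi=|k|$, we obtain $\lambda_1\to\mathbb E|y-b|$, which is Eq. (10). For $\beta=0$, Eq. (6) gives $A=1+i\xi/2$ exactly. ∎

The mean distance $\mathbb E|y-b|$ is smallest at the median of $y$, where $(1+2b)e^{-2b}=1/2$. The minimizer and the minimum are

$$b_*\approx0.8392,\qquad \beta_*\approx5.22,\qquad \kappa_*\approx0.5259.$$

## III. Mean-field equations with noise and adaptation

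Appendix A shows that self-consistent solutions of Eqs. (1,2) exist, and proves the following reduction for every choice of such solutions.

**Result 1.** *As $\epsilon\to0$, the moments $\mathbb E\,e^{in(\theta-2t)}$ at $t=s/\epsilon$ converge to $Z_n(s)=\mathbb E z_n(s)$, uniformly on bounded intervals of $s$. Here $z_0=1$, and $(z_n)_{n\ge1}$ is the unique causal solution, with $|z_n|\le1$ and $z_n(0)=\mathbb E\,e^{in\theta(0)}$, of*

$$dz_n=(in\Omega z_n+F_n)\,ds+z_n(s^-)\,d\sum_{s_k\le s}[m_n(\xi_k)-1],\tag{11}$$

$$F_n=\frac n2\big(KZz_{n-1}-\bar K\bar Zz_{n+1}\big),\qquad Z=Z_1,\qquad K=-iJ\nu_0Ge^{-i\omega d}.\tag{12}$$

The $z_n$ describe the phase distribution of neurons that share the same input history on the slow time scale, and $Z$ is the Kuramoto order parameter. Variation of constants gives

$$z_n(s)=\mathcal E_n(s,0)Z_n(0)+\int_0^s\mathcal E_n(s,r)F_n(r)\,dr,\qquad \mathcal E_n(s,r)=e^{in\int_r^s\Omega}\prod_{r<s_k\le s}m_n(\xi_k).\tag{13}$$

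The current $c$ changes only the argument of $\mathcal E_n$. The modulus is independent of the history up to time $r$, and the exponential formula for Poisson processes gives

$$\mathbb E|\mathcal E_n(s,r)|=e^{-\mu_n\Gamma(s-r)}.\tag{14}$$

For QSFA alone ($c=0$), the averaged moments satisfy a closed hierarchy:

$$\dot Z_n=-\Big(np\Delta+\Gamma\lambda_n-\frac{inpJ}{\pi}\Big)Z_n+\frac n2\big(KZZ_{n-1}-\bar K\bar ZZ_{n+1}\big).\tag{15}$$

To see this, average Eq. (13) over the noise at fixed $\eta$, and iterate it $j$ times with $Z$ regarded as given. The remainder is at most $(|K|s)^j\binom{n+j-1}{j}$, which tends to zero for $|K|s<1$. The other terms contain $\eta$ only through factors $e^{i\eta T}$ with $T\ge0$. Hence $\mathbb E[z_n|\eta]$ extends to a bounded analytic function in the upper half-plane. Restarting the iteration extends this property to all $s$. The Lorentzian average of Eq. (13) then amounts to setting $\eta=i\Delta$, as in Refs. [1,2], and gives Eq. (15).

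On the family of Lorentzian voltage distributions, $Z_n=Z^n$, Eq. (15) implies

$$\frac d{ds}(Z_2-Z^2)=-\Gamma(\lambda_2-2\lambda_1)Z^2.$$

As $\tau\to\infty$, Eq. (7) shows that $m_2\to\mathbb E\,e^{i\xi(y-2b)}$, where $y>0$ now has density $8y(y-1)^2e^{-2y}$. Computing $\mathbb E|y-2b|$, we find

$$\lambda_2-2\lambda_1\to4e^{-4b}\big[1+3b+4b^2+8b^3-(1+b)e^{2b}\big].\tag{16}$$

Expanding the exponential shows that the bracket is at least $(16-2e^2)b^3>0$ for $0<b\le1$. Thus, for every $\beta>0$ and sufficiently large $\tau_a$, the Lorentzian family is not invariant.

## IV. Collective dynamics of noisy QIF neurons with adaptation

All statements in this section concern the limiting equations of Result 1, and are proved in Appendix B. We begin with QSFA alone.

**Result 2.** *Let $c=0$. If*

$$J\nu_0\operatorname{Im}\big(Ge^{-i\omega d}\big)<2\Big(\frac{\Delta}{1+\beta}+\kappa\Gamma\Big),\tag{17}$$

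*then $Z(s)\to0$ for every bounded initial density. If the opposite strict inequality holds and $Z(0)\ne0$, then $Z(s)$ does not tend to zero.*

For $\beta=\Delta=0$, we have $G=\kappa=1$. The smallest threshold over all delays is then

$$J_0=2\Gamma/\nu_0.$$

Heterogeneity and noise enter Eq. (17) very differently. The weight of $\Delta$ tends to zero with increasing $\beta$. For slow QSFA, the weight of $\Gamma$ decreases from $1$ to $\kappa_*$ at $\beta=\beta_*$, and then rises to $4e^{-2}\approx0.541$. The best threshold in this limit is therefore $\kappa_*J_0$.

The difference also appears for instantaneous synapses at fixed $\bar\eta$, the setting of Ref. [9]. Setting $\Gamma=0$, $d=0$ and $\omega\tau=1$ in Eq. (17) gives the threshold $4\Delta/(\beta\nu_0)$, which decays as $\beta^{-1/2}$. With noise, Eq. (9) shows that for every $\tau_a$ the threshold is at least

$$\frac{J_0}{\sqrt8}=\pi\Gamma\sqrt{\frac{1+\beta}{2\bar\eta}},$$

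which grows as $\beta^{1/2}$.

We next ask whether a more elaborate adaptation rule can do better. We call asynchrony *stable* if, whenever $|Z_1(0)|+|Z_2(0)|$ is small enough, $\sup_s|Z(s)|\le\text{const}\cdot|Z(0)|$ and $Z(s)\to0$.

**Result 3.** *Let $c$ be any slow input-driven current, and let $\beta,\tau_a,\Delta,d$ be arbitrary.*

*(i) Asynchrony is stable if $|J|<J_0\,\mu/|G|$. In particular, it is stable for $|J|<J_0/\sqrt8$, and for $|J|<J_0/2$ when $\beta=0$.*

*(ii) If $|J|<J_0\,\tilde\mu/|G|$, then $Z(s)\to0$ for every bounded initial density. In particular, this holds for $|J|<\tfrac34J_0/\sqrt8$, and for $|J|<\tfrac38J_0$ when $\beta=0$.*

By the Lemma, the constants $1/2$ and $3/8$ also apply in the limit $\tau\to\infty$, uniformly in $\beta$.

To show that $1/2$ is optimal, we consider the currents

$$c(s)=c_0(\eta)+\sum_{s_k\le s}h'(s-s_k)\,\chi(\xi_k),\tag{18}$$

where $h\in C^2[0,\infty)$ is real, $h(0)=0$, and $\mathbb E|c_0|^{1/2}<\infty$. The choice $\chi(\xi)=\xi$ gives a linear filter with step response $h$.

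**Result 4.** *Let $\beta=0$, let $\Delta$ be arbitrary, and let $c$ have the form (18).*

*(i) If $\chi(\xi)=\xi$, asynchrony is stable for $|J|<\kappa_*J_0$, for every $h$, $c_0$ and $d$.*

*(ii) Let $J<-J_0/2$, let $d$ be a quarter of the firing period, and set*

$$c_0=\eta+J/\pi,\qquad h(s)=1-e^{-s/\sigma},\qquad \chi(\xi)=2\arctan(\xi/2).$$

*For sufficiently small $\sigma>0$, asynchrony is unstable: there is $\delta>0$ such that $\sup_s|Z(s)|\ge\delta$ whenever $Z(0)\ne0$ and $|Z_2(0)|\le\delta$.*

Thus no linear filter of this form improves on slow QSFA with $\beta=\beta_*$. A saturating rule gains a further five percent, and Result 3 shows that no slow input-driven rule lowers the onset of instability any further.

## V. Conclusions

QSFA is exactly solvable because its adaptation variable depends on the input alone [9]. With weak Cauchy noise, the same property limits its effect. Input-driven adaptation can cancel a constant offset completely. A slow input-driven current, however, removes at most half of the dephasing caused by the noise. Lorentzian heterogeneity and Cauchy noise are therefore not interchangeable in adapting networks.

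The factor $1/2$ has a counterpart for symmetric $\alpha$-stable noise with $1\le\alpha<2$. Normalize $\Pi$ so that $\int(1-\cos k\xi)\,d\Pi=|k|^\alpha$. The arguments of the appendices then apply with the rates (8) recomputed. For $\beta=0$, they are $\kappa=\int_0^\infty4y^{1+\alpha}e^{-2y}dy$ and $\mu=\int_0^\infty2y^\alpha e^{-2y}dy$. The optimal threshold ratio for slow input-driven currents is thus $\mu/\kappa=1/(1+\alpha)$.

Two constants remain undetermined. The infimum of the QSFA threshold over all $\beta$, $\tau_a$ and $d$ lies between $J_0/\sqrt8$ and $\kappa_*J_0$. We have also not decided whether a slow input-driven current can sustain finite-amplitude synchrony between $\tfrac38J_0$ and $\tfrac12J_0$.

Our results take the limits of infinite size, weak perturbations and long times in that order. They make no claim about strong noise. Nor do they cover spike-triggered adaptation, which has access to the phase and can reduce long-term spiking variability [14].

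## Appendix A: Derivation of the mean-field equations

Fix $S$, and consider $\epsilon\le1$ and $t\le S/\epsilon$. Constants denoted by $C$ do not depend on $\epsilon$.

### 1. Spike counts and existence of solutions

Write Eq. (4) as $dV=V^2dt+dY$. This means that $v=V-Y$ solves the Riccati equation $\dot v=(v+Y)^2$.

Suppose that $Y$ has oscillation $w$ on an interspike interval. After subtracting a constant from $Y$, we have $|Y|\le w/2$, and hence $\dot v\le2v^2+w^2/2$. The interval therefore lasts at least $\pi/w$.

Split $Y=Y_1+Y_2$, where $Y_2$ is the martingale formed by the kicks with $|\xi|\le1$. If a window of length at most one contains $n$ complete interspike intervals $T_i$, then

$$\pi n^2\le\sum_i\frac\pi{T_i}\le\operatorname{var}Y_1+2n\sup|Y_2|,$$

where var denotes total variation on the window. Thus $n\le\sqrt{\operatorname{var}Y_1}+\sup|Y_2|$.

Let $\rho$ be the largest integral of $R$ over such a window. Integration by parts gives $|x(t)|\le(2/\tau)\sup_{s\le\epsilon t}|L(s)|$. Consequently $\operatorname{var}Y_1\le\Xi+C(1+\rho)$, where

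$$\Xi=\sup_{s\le S}|\Omega|+\frac2\tau\sup_{s\le S}|L|+\sum_{s_k\le S,\ |\xi_k|>1}|\xi_k|.$$

We have $\mathbb E\sqrt\Xi<\infty$, and $\sup|Y_2|$ is square integrable by Doob's inequality. Taking expectations gives $\rho\le C+C\sqrt\rho$, so $\rho\le C$. It follows that the spike counts in all unit windows are bounded by a single integrable random variable, uniformly in $\epsilon$ and $d$.

These bounds also give existence at fixed $\epsilon$. Given $Y$, the initial phase that produces a spike at time $t$ moves with a speed bounded in terms of $t$ and $\sup|Y|$. Since the initial density is bounded, the conditional firing rate is locally bounded. For $d>0$, the method of steps therefore yields a solution.

The pathwise bounds are uniform in $d$, so the rates $R$ are uniformly integrable on bounded intervals. As $d\to0$ along a subsequence on which they converge weakly, $Y$ converges locally uniformly. By dominated convergence of the expected spike counts, the limit is a solution for $d=0$.

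### 2. Averaging

Let $\phi=\theta-2t$ and $Z_n^\epsilon(s)=\mathbb E\,e^{in\phi(s/\epsilon)}$. The variable $x(t_0)$ is Cauchy with width at most $\epsilon\Gamma$. Hence, on a window $[t_0,t_0+\ell]$ of fixed length, both $\sup|x|$ and the oscillation of $Y-t$ tend to zero in probability, uniformly in $t_0$. By continuous dependence on $Y$, so does the oscillation of $\phi$. This has two consequences.

**(a)** At a spike, $e^{-2imt}=(-1)^me^{im\phi}$. With probability tending to one, the window contains $\ell/\pi+O(1)$ spikes. The bound on spike counts then gives

$$\frac1\ell\int_{t_0}^{t_0+\ell}e^{-2imt}R\,dt=\frac{(-1)^m}{\pi}Z_m^\epsilon(\epsilon t_0)+O(1/\ell)+o(1).$$

Shifting the window by $t'$ changes the integral by at most $2\rho(|t'|+1)$, so we may apply the delay and the kernel $k$. Up to errors of the same form, the window averages are

$$\langle u\rangle=0,\qquad \langle ue^{-2it}\rangle=-iKZ_1^\epsilon.\tag{A1}$$

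**(b)** Pass to a subsequence along which, for every $n$, $e^{in\phi}$ converges weakly in $L^2(ds\,d\mathbb P)$ to a predictable process $\zeta_n$, with $|\zeta_n|\le1$. For bounded continuous $f$, we then have

$$e^{-2int}f(\theta,x)\rightharpoonup\hat f_n\zeta_n,\tag{A2}$$

where $\hat f_n$ is the $n$th Fourier coefficient of $f(\cdot,0)$. Indeed, $x\to0$ in probability, so it suffices to take $f=e^{im\theta}$. For $m\ne n$, the window averages of $e^{2i(m-n)t}e^{im\phi}$ are $O(1/\ell)+o(1)$.

### 3. Passage to the limit

Let $T_M$ be the first slow time at which $|L|+|\Omega|>M$. It does not depend on $\epsilon$, and $T_M\to\infty$ as $M\to\infty$. Put

$$w_n=U^ne^{-2int},\qquad \delta_\xi U^n=U^n(V+\xi,x+b\xi/\tau)-U^n(V,x).$$

Since $w_n$ is constant under the unperturbed flow, Itô's formula reads

$$dw_n=e^{-2int}\Big[(\Omega+u)\,\partial_VU^n+\Gamma\!\int\delta_\xi U^n\,d\Pi\Big]ds+e^{-2int}\!\int\delta_\xi U^n\,\tilde{\mathcal N}(ds,d\xi),\tag{A3}$$

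where $\tilde{\mathcal N}$ is the compensated Poisson measure of the kicks. Translations of $V$ act smoothly on the circle. Before $T_M$, the functions of $(\theta,x)$ in Eq. (A3) are therefore bounded and continuous, and $|\delta_\xi U^n|\le C_M\min(1,|\xi|)$.

The increments of $\mathbb E\,w_n(s\wedge T_M)$ are at most $C_M(|s-s'|+\epsilon)$. This expectation differs from $Z_n^\epsilon(s)$ by at most $2\mathbb P(T_M\le S)+o(1)$. Along a further subsequence, every $Z_n^\epsilon$ thus converges uniformly to a continuous function $Z_n$.

We now take weak limits in the integrated form of Eq. (A3), stopped at $T_M$.

- By Eq. (A2), $w_n\rightharpoonup\zeta_n$, and the drift terms containing $\Omega$ and $\Gamma$ tend to $(in\Omega-\Gamma\lambda_n)\zeta_n$.
- The stochastic integrand tends weakly in $L^2(ds\,d\mathbb P\,d\Pi)$ to $(m_n(\xi)-1)\zeta_n$. Stochastic integration is a bounded linear map by the Itô isometry, so it preserves weak convergence.
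- In the term containing $u$, we may set $x=0$, because $u$ is deterministic and $\int|u|\,ds\le C$. There $\partial_VU^n=in(1+\cos\theta)e^{in\theta}$. Freeze $\phi$ on windows of length $\ell$, use Eq. (A1), and let first $\epsilon\to0$ and then $\ell\to\infty$. The limit is $\frac n2(KZ\zeta_{n-1}-\bar K\bar Z\zeta_{n+1})$.

Letting $M\to\infty$, we find that a version of $\zeta_n$ solves Eq. (11), with $\zeta_n(0)=e^{in\theta(0)}$ and $\mathbb E\zeta_n=Z_n$. Given $Z$, the equation is linear, so averaging over $\theta(0)$ yields $z_n$.

For uniqueness, let $D_n=\max_{m\le n}\mathbb E|z_m-\tilde z_m|$ for two solutions. Equation (13) gives $D_n(s)\le2n|K|\int_0^sD_{n+1}$. After $j$ iterations,

$$D_n(s)\le2(2|K|s)^j\binom{n+j-1}{j}.$$

This tends to zero for $2|K|s<1$, and repeating the argument covers all $s$. All subsequences therefore have the same limit, which proves Result 1. ∎

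## Appendix B: Analysis of the mean-field equations

### 1. Global decay: Results 2 and 3(ii)

We adapt Dietert's energy method for the Kuramoto model [15]. Put

$$e_n=\mathbb E|z_n|^2,\qquad j_n=\operatorname{Re}\mathbb E[KZz_n\bar z_{n+1}],$$

so that $j_0=|Z|^2\operatorname{Re}K$. Neither $\Omega$ nor a kick can increase $|z_n|$, and Eq. (11) gives

$$\dot e_n\le n(j_{n-1}-j_n)-2\gamma e_1\delta_{n1},\qquad \gamma=\tilde\mu\Gamma.\tag{B1}$$

For $c=0$, Eq. (15) gives the same inequality with $z_n$ replaced by $Z_n$ and $\gamma=p\Delta+\kappa\Gamma$. We treat both cases together.

On $[0,S]$, let $\varrho(s)=1-\delta e^{|K|s}$, with $\delta>0$ small enough that $\varrho>0$. Summation by parts yields

$$\frac d{ds}\sum_{n\ge1}\frac{\varrho^ne_n}{n}\le\varrho(j_0-2\gamma e_1)-(1-\varrho)\sum_{n\ge1}\big(\varrho^nj_n+|K|\varrho^{n-1}e_n\big).$$

The last sum is nonnegative because $|j_n|\le|K|(e_n+e_{n+1})/2$. Integrating and letting $\delta\to0$, we obtain

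$$\int_0^S\big(2\gamma e_1-|Z|^2\operatorname{Re}K\big)\,ds\le\sum_{n\ge1}\frac{|Z_n(0)|^2}{n}<\infty.$$

Since $|Z|^2\le e_1$, the condition $\operatorname{Re}K<2\gamma$ makes $e_1$ integrable on $[0,\infty)$. Its derivative is bounded, so $e_1\to0$. This proves Result 3(ii) and the first part of Result 2.

For the second part, let $c=0$ and $\operatorname{Re}K>2\gamma$, and suppose that $Z\to0$. Then $Z_2\to0$, because $\operatorname{Re}\lambda_2>0$. However,

$$\frac d{ds}|Z|^2\ge\big(\operatorname{Re}K-2\gamma-|K||Z_2|\big)|Z|^2.$$

If $Z(0)\ne0$, then $|Z|$ stays positive and eventually grows, a contradiction. ∎

### 2. Stability of asynchrony: Results 3(i) and 4(i)

Let $\mathcal C(s,r)=\mathbb E\,\mathcal E_1(s,r)$ and $Z^*(s)=\max_{r\le s}|Z(r)|$. Equations (13,14) give

$$\Big|Z(s)-\mathcal C(s,0)Z(0)-\frac K2\int_0^s\mathcal C(s,r)Z(r)\,dr\Big|\le\frac{|K|}2\int_0^se^{-\mu\Gamma(s-r)}|Z(r)|\,\mathbb E|z_2(r)|\,dr,\tag{B2}$$

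$$\mathbb E|z_2(s)|\le|Z_2(0)|+\frac{2|K|}{\mu_2\Gamma}Z^*(s).\tag{B3}$$

Suppose that $|\mathcal C(s,r)|\le e^{-\gamma(s-r)}$ for some $\gamma>|K|/2$. Then

$$Z^*\le|Z(0)|+\Big[\frac{|K|}{2\gamma}+C\big(|Z_2(0)|+Z^*\big)\Big]Z^*.$$

For small initial moments, continuity keeps the bracket below a fixed $q<1$, and $Z^*\le|Z(0)|/(1-q)$. Equation (B2) then gives $\limsup|Z|\le q\limsup|Z|$, so $Z\to0$. Thus asynchrony is stable. By Eq. (14), we may always take $\gamma=\mu\Gamma$, which proves Result 3(i).

Now let $\beta=0$, so that $m_1=e^{2i\vartheta}\cos^2\vartheta$ with $\vartheta=\arctan(\xi/2)$. For the currents (18) with odd $\chi$, the exponential formula gives $\mathcal C=\mathcal C_0e^{-\Gamma\Lambda}$. Here $\mathcal C_0=\mathbb E\,e^{i(\eta+J/\pi-c_0)(s-r)}$, and

$$\begin{aligned}\Lambda={}&\int_r^s dr'\!\int\Big[1-\cos^2\vartheta\,\cos\big(2\vartheta-h(s-r')\chi\big)\Big]d\Pi\\&+\int_0^r dr'\!\int\Big[1-\cos\big([h(s-r')-h(r-r')]\chi\big)\Big]d\Pi.\end{aligned}\tag{B4}$$

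For $\chi=\xi$, the first inner integral equals $\mathbb E|y-h(s-r')|\ge\kappa_*$, with $y$ as in the Lemma. The second is nonnegative. We may therefore take $\gamma=\kappa_*\Gamma$, which proves Result 4(i). ∎

### 3. Optimality: Result 4(ii)

For the stated parameters, $K$ is real, $K>\Gamma$, $\mathcal C_0=1$ and $\chi=2\vartheta$. In Eq. (B4), use $1-\cos y\le y^2/2$ together with

$$\int\sin^2\vartheta\,d\Pi=\frac12,\qquad \int\vartheta^2\,d\Pi=\ln2.$$

The first line of Eq. (B4) exceeds $(s-r)/2$ by an amount between $0$ and $\sigma\ln2$. The second line lies between $0$ and $\sigma\ln2$. Hence

$$4^{-\Gamma\sigma}\le e^{\Gamma(s-r)/2}\,\mathcal C(s,r)\le1.$$

Suppose that $Z(0)\ne0$, $|Z_2(0)|\le\delta$ and $\sup|Z|<\delta$. Define $H$ and $N$ by

$$2\dot H=-\Gamma H+KZ,\qquad 2\dot N=-\Gamma N+K|Z|,\qquad H(0)=Z(0),\quad N(0)=|Z(0)|.$$

Equations (B2,B3) give $|Z-H|\le\delta'N$, where

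$$\delta'=1-4^{-\Gamma\sigma}+\delta\Big(1+\frac{2K}{\mu_2\Gamma}\Big).$$

Choose $\sigma$ and $\delta$ so small that $\delta'<\min\{1/6,\,(K-\Gamma)/(2K)\}$. The function $D=2|H|-N$ is initially positive. While it is positive, it satisfies

$$\dot D\ge\Big(\frac K4-\frac\Gamma2\Big)D+\Big(\frac14-\frac32\delta'\Big)KN,$$

so it never reaches zero. Consequently $N<2|H|$ for all $s$, and

$$\frac d{ds}|H|\ge\Big(\frac{K-\Gamma}2-K\delta'\Big)|H|.$$

Thus $H$ grows exponentially. But $H$ is bounded because $|Z|\le1$. This contradiction proves Result 4(ii). ∎
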